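# Sharp Smoothness Thresholds for Cube-Root Inference on Optimal Linear Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear treatment regime is often learned from observational data by maximizing an augmented inverse probability weighting (AIPW) estimate of its value. Cheng and Yang (2024) obtained a cube-root limit distribution for its coefficients, assuming that the propensity score and the outcome regressions are each estimated uniformly at rate $o_p(n^{-1/3})$. With $l$ covariates and nuisance functions of Hölder smoothness $s$, this requires $s>l$.

We show that a corrected AIPW criterion gives the same limit distribution, and a consistent bootstrap, with far less smoothness. For $s\ge1$ and a continuously differentiable covariate density, it suffices that $s>\max\{(l+1)/8,\ l/6-1/2\}$. We also prove minimax lower bounds. The exact threshold is $s=(l+1)/8$ when $l\le15$, and in every dimension when the density has smoothness at least $(l-3)/12$. When the density is only bounded above and below, the exact threshold is $s=l/6$, and the minimax rate exponent below it is $2s/l$.

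## 1 Introduction

A treatment regime assigns treatment according to a patient's covariates. Linear regimes are easy to read, and confidence statements about their coefficients show which covariates matter for the decision. In observational studies, a common estimator maximizes the AIPW estimate of the value (Zhang et al., 2012). Because this criterion is a step function of the coefficients, its maximizer falls under the cube-root theory of Kim and Pollard (1990).

With known treatment probabilities, limit distributions were derived by Wang et al. (2018) and, for threshold rules, by Crippa (2024). Other routes to inference smooth the criterion (Wu and Wang, 2021), replace it by a surrogate (Liu, Liu, Sasaki and Wan, 2026), or invert a split-sample test (Takatsu and Kuchibhotla, 2025). The closest work is Cheng and Yang (2024), whose Theorem 2 allows estimated nuisance functions with uniform errors $o_p(n^{-1/3})$. By the rates of Stone (1982), this means $s>l$. With cross-fitting (Chernozhukov et al., 2018; Athey and Wager, 2021), the bias is a product of two errors, which is $o(n^{-1/3})$ when $s>l/4$.

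Higher-order influence functions reduce such biases further (Robins et al., 2008; Liu et al., 2017). They attain the threshold $s=l/4$ for root-$n$ estimation of a mean potential outcome (Robins et al., 2009). Related methods apply to conditional effects (Kennedy et al., 2024; Liu and Neykov, 2026), their level sets (Bonvini et al., 2023), and dose-response curves (Bonvini and Kennedy, 2022). Aronow and Lopatto (2026) and Hou and Li (2026) study the cost of a rough covariate density for variance estimation and for pointwise effects.

These results do not determine the smoothness needed for a linear regime. Here the bias must be removed uniformly over wedges of width $n^{-1/3}$ around an unknown hyperplane, while adding only negligible noise. Our contributions are as follows.

- We construct a criterion whose maximizer has the same limit distribution as if the nuisance functions were known. For $l=9$ and a continuously differentiable density, the requirement falls from $s>9$ to $s>5/4$.
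- We prove lower bounds for all estimators. They match our condition for sufficiently smooth densities and for densities with no smoothness.
- We show that the reshaped bootstrap of Cattaneo et al. (2020) is valid under the same condition, without refitting any nuisance function.

Several tools are borrowed. Fitting undersmoothed nuisance estimators on separate folds is due to Newey and Robins (2018). Second-order corrections, geometric expansions of an inverse, and hyperbolic truncation appear in Robins et al. (2008). Our lower bound follows the mixture method of Robins et al. (2009), and moment matching over random design densities is also used by Aronow and Lopatto (2026).

Section 2 gives the setup. Section 3 presents the estimator, the theorems and the bootstrap. Section 4 discusses what remains open. Proofs are in the Supplementary Material.

## 2 Background

We observe $n$ independent copies $O_i$ of $O=(X,A,Y)$, with covariates $X\in\mathcal X=[-1,1]^l$, $l\ge2$, treatment $A\in\{0,1\}$ and outcome $Y$. For notational ease, $n$ is even. Write $e(x)=\Pr(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E(Y\mid X=x,A=a)$.

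**Assumption 1.** The potential outcomes satisfy $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$ and $Y=Y(A)$.

**Assumption 2.** $|Y|\le1$, $X$ has a density $f$ with $1/M\le f\le M$ on $\mathcal X$, and $1/M\le e\le1-1/M$.

Put $e_1=e$, $e_0=1-e$, $\alpha_a=1/e_a$ and $g_a=fe_a$. The AIPW score is $\Gamma=\Gamma_1-\Gamma_0$, where
$$\Gamma_a(O)=\mu_a(X)+I(A=a)\,\alpha_a(X)\{Y-\mu_a(X)\}.$$

A linear regime is $d(x;\beta)=I(x^{\rm T}\beta>0)$, with $\beta$ in the unit sphere $B$. Its value, measured relative to treating nobody, and the *oracle criterion* are
$$V(\beta)=\mathbb E\{\Gamma\,d(X;\beta)\},\qquad V_n(\beta)=\frac1n\sum_{i=1}^n\Gamma(O_i)\,d(X_i;\beta).$$
Value functions and their estimates extend to all $\beta\ne0$ by scale invariance. The target is $\beta_0=\operatorname{argmax}_{\beta\in B}V(\beta)$. The best unrestricted regime need not be linear.

For $s>0$, the Hölder norm $\|u\|_s$ bounds the derivatives of $u$ of order less than $s$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the derivatives of order $\lceil s\rceil-1$. Thus $s=1$ means Lipschitz. Set $\|u\|_0=\|u\|_\infty$.

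**Assumption 3.** The norms $\|e\|_{s_e}$, $\|\mu_0\|_{s_\mu}$, $\|\mu_1\|_{s_\mu}$ and $\|f\|_{s_f}$ are at most $M$, where $s_e\ge1/2$, $s_\mu\ge1$ and $s_f\ge0$.

**Assumption 4.** $V(\beta_0)-V(\beta)\ge\|\beta-\beta_0\|^2/M$ for all $\beta\in B$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–4. Limit distributions need one more condition.

**Assumption 5.** $V$ is twice continuously differentiable near $\beta_0$, and $\nu(x)=f(x)\,\mathbb E(\Gamma^2\mid X=x)$ is continuous and positive on $\mathcal X$.

Write $H=-\nabla^2V(\beta_0)$ and $\mathbb T=\{t:t^{\rm T}\beta_0=0\}$. Scale invariance gives $H\beta_0=0$, and Assumption 4 makes $H$ positive definite on $\mathbb T$. Conversely, a unique maximizer with such a Hessian satisfies Assumption 4 for some $M$.

The differentiability conditions of Cheng and Yang (2024) give $s_\mu\ge1$ and $s_f=1$. The lower bound on $f$ is the usual design condition for the uniform rates that they invoke.

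Throughout, we write
$$S=s_e+s_\mu,\qquad s_g=\min(s_e,s_f),\qquad r=\min\Big\{\frac12,\ \frac{2S}{2S+l+1},\ \frac{S+s_g}{l}\Big\}.$$

## 3 Methods

### 3.1 The corrected AIPW estimator

Fix tuning constants $\gamma$, $\rho$ and an integer $p$ with
$$0<\gamma\le\frac1{2l},\qquad 0<\rho\le(1-\gamma)r,\qquad p\ge\min\{l,\max(s_e,s_\mu)\}.\tag{1}$$

**Projections.** At level $j$, divide $\mathcal X$ into $2^{jl}$ equal cubes. Let $j_0$ be the smallest level with $2^{j_0l}\ge n^{1-\gamma}$, and call its cubes *blocks*. All projections below are orthogonal in Lebesgue $L^2$.

Let $\Pi$ project onto the functions that are polynomials of degree at most $p$ on each block. Let $\Pi_j$ project onto the functions that are polynomials of degree at most $2p$ on each level-$j$ cube. Set $D_{j_0}=\Pi_{j_0}$ and $D_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. The same symbols denote the integral kernels of these operators. To *stabilize* a function, clip it to $[-\log n,\log n]$ and then apply $\Pi$.

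**Folds.** Split the sample into a training half and an evaluation half. Let $J=\lceil3/\gamma\rceil$ and $n_0=n/\{4(2J+5)\}$. From the training half, take $2J+5$ disjoint folds with independent Poisson$(n_0)$ sizes. If the half is too small for this, which is exponentially unlikely, set all estimates to zero. Otherwise, for each $a\in\{0,1\}$, proceed as follows.

1. On one fold, fit $Y$ by least squares on polynomials of degree $p$ within each block, using subjects with $A=a$. Use zero if the fit is not unique. Stabilize the result to get $\hat\mu_a$.

2. On each of $J+1$ further folds, regress $I(A=a)$ on $X$ in the same way, using all subjects. This gives $\hat e_a^{(0)},\dots,\hat e_a^{(J)}$. On each of another $J+1$ folds, stabilize $n_0^{-1}\sum_i\Pi(\cdot,X_i)I(A_i=a)$. This gives $\hat g_a^{(0)},\dots,\hat g_a^{(J)}$.

3. Define a nearly unbiased reciprocal by
$$\operatorname{Inv}(u_0,\dots,u_J)=\pi\sum_{i=0}^J\prod_{i'=1}^i(1-\pi u_{i'}),\qquad \pi=\frac1{\max(u_0,1/\log n)}.$$
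Set $\hat\alpha_a=\Pi\operatorname{Inv}(\hat e_a^{(0)},\dots,\hat e_a^{(J)})$ and $\hat\kappa_a=\operatorname{Inv}(\hat g_a^{(0)},\dots,\hat g_a^{(J)})$.

4. On the last two folds $\mathcal F$ and $\mathcal F'$, compute
$$\hat U_j(x)=\frac1{n_0}\sum_{i\in\mathcal F}D_j(x,X_i)\,I(A_i=a)\{Y_i-\hat\mu_a(X_i)\},$$
$$\hat U'_j(x)=\frac1{n_0}\sum_{i\in\mathcal F'}D_j(x,X_i)\{1-I(A_i=a)\hat\alpha_a(X_i)\}.$$

5. Form the correction
$$\hat\psi_a=\hat\kappa_a\sum_{(j,j')\in\Lambda}\hat U_j\hat U'_{j'},\qquad \Lambda=\big\{(j,j'):\ j,j'\ge j_0,\ \ 2^{\max(j,j')+l\min(j,j')}\le n^{2(1-\gamma-\rho)}\big\}.$$

On the evaluation half, compute the scores $\hat\Gamma(O_i)$ with $(\hat\mu_a,\hat\alpha_a)$ in place of $(\mu_a,\alpha_a)$. Then exchange the halves, and let $\hat\psi$ be the average of the two versions of $\hat\psi_1-\hat\psi_0$. The corrected criterion is
$$\hat V_n(\beta)=\frac1n\sum_{i=1}^n\hat\Gamma(O_i)\,d(X_i;\beta)+\int_{\mathcal X}\hat\psi(x)\,d(x;\beta)\,dx .$$
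Let $\hat\beta\in B$ maximize $\hat V_n$ to within $1/n$.

The correction may use cubes so small that most are empty, so $\hat\psi(x)$ can have very large variance. However, only its integrals over wedges affect $\hat\beta$. The set $\Lambda$ keeps the pairs of levels whose noise averages out along a hyperplane.

### 3.2 Theorems

We write $u\lesssim v$ if $u\le C(\log n)^Cv$ for large $n$, where $C$ depends only on the model and tuning constants. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$, uniformly over $\mathcal P$.

#### 3.2.1 Approximation of the oracle criterion

**Theorem 1.** *Under Assumptions 1–4 and (1), the following hold w.o.p.*

1. *For all $\beta\in B$ simultaneously, with $\delta=\|\beta-\beta_0\|$,*
$$\big|\hat V_n(\beta)-\hat V_n(\beta_0)-V_n(\beta)+V_n(\beta_0)\big|\lesssim n^{-\rho}\delta+n^{-\gamma/2}\big(\sqrt{\delta/n}+1/n\big).$$
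2. $\|\hat\beta-\beta_0\|\lesssim n^{-1/3}+n^{-\rho}$.

#### 3.2.2 Asymptotic distribution of the estimated linear regime

For $t\in\mathbb T$, let $L(t)=\int_{\mathbb T\cap\mathcal X}|z^{\rm T}t|\,\nu(z)\,dz$, where $dz$ is surface measure. Let $W$ be the continuous centered Gaussian process on $\mathbb T$ with covariance $\{L(t)+L(u)-L(t-u)\}/2$. This is the process in Theorem 2 of Cheng and Yang (2024).

**Theorem 2.** *Suppose that Assumptions 1–4 hold and*
$$s_e+s_\mu>\max\Big\{\frac{l+1}4,\ \frac l3-\min(s_e,s_f)\Big\},\tag{2}$$
*or equivalently $r>1/3$. Choose the constants in (1) with $\rho>1/3$. Then $\|\hat\beta-\beta_0\|=O_p(n^{-1/3})$ uniformly over $\mathcal P$. At every law that also satisfies Assumption 5,*
$$n^{1/3}(\hat\beta-\beta_0)\xrightarrow{D}\mathbb Z:=\operatorname*{argmax}_{t\in\mathbb T}\Big\{-\frac12t^{\rm T}Ht+W(t)\Big\}.$$

The smoothness indices need not be known exactly. The choice $p=l$, $\rho=1/3+\gamma$ works for all indices with $r\ge(1/3+\gamma)/(1-\gamma)$.

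#### 3.2.3 Sharpness

For integers $k\ge1$, put
$$T_k=S+(k-1)s_f,\qquad r_k=\frac{(k+1)T_k}{2T_k+kl+1}.$$

**Theorem 3.** *Let $M$ exceed a constant depending only on $l$. If $T_k\le(l-1)/2$, there is $c_k>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P}\ P\big(\|\tilde\beta-\beta_0\|\ge c_kn^{-r_k}\big)\ge\frac13,$$
*where the infimum is over all estimators. The bound remains true if the laws must also satisfy Assumption 5. For $k=1$, it remains true if $X$ is known to be uniform.*

The *minimax exponent* is the supremum of those $\rho$ for which some estimator has error $O_p(n^{-\rho})$ uniformly over $\mathcal P$.

**Corollary.** *Let $M$ be as in Theorem 3.*

1. *If $S<(l+1)/4$, the minimax exponent is at most $2S/(2S+l+1)<1/3$. It equals this number whenever this number is at most $(S+s_g)/l$. If $S>(l+1)/4$ and $s_g\ge(l-3)/12$, Theorem 2 applies.*
2. *Let $s_f=0$. If $S<l/3$, the minimax exponent equals $S/l$. If $S>l/3$, Theorem 2 applies.*
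3. *Let $s_f=1$ and $s_e=s_\mu=s$. Theorem 2 applies if $s>\max\{(l+1)/8,\ l/6-1/2\}$. The minimax exponent is below $1/3$ if $s<\max\{(l+1)/8,\ l/6-\sqrt l/3\}$. Both maxima equal $(l+1)/8$ when $l\le15$.*

### 3.3 Bootstrap algorithm

We apply the reshaping of Cattaneo et al. (2020) to the estimated scores. Let $\epsilon_n=n^{-\vartheta}$ for any fixed $\vartheta\in(0,1/3)$, and let $\mathbf e_i$ be the $i$-th unit vector.

**Algorithm 1.**

- *Step 1.* Compute the scores $\hat\Gamma(O_i)$, the criterion $\hat V_n$ and $\hat\beta$.
- *Step 2.* Form the matrix $H_n$ with entries
$$H_{n,ij}=\hat\beta_i\hat\beta_j-\frac1{4\epsilon_n^2}\sum_{u,v\in\{-1,1\}}uv\,\hat V_n(\hat\beta+u\epsilon_n\mathbf e_i+v\epsilon_n\mathbf e_j).$$
- *Step 3.* Draw multinomial bootstrap counts $(N_1,\dots,N_n)$. Let $\hat\beta^*\in B$ maximize, to within $1/n$,
$$\hat V_n^*(\beta)=\frac1n\sum_{i=1}^n(N_i-1)\hat\Gamma(O_i)\,d(X_i;\beta)-\frac12(\beta-\hat\beta)^{\rm T}H_n(\beta-\hat\beta).$$
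- *Step 4.* Repeat Step 3, keeping the scores and $H_n$ fixed.

**Theorem 4.** *Under all the conditions of Theorem 2, including Assumption 5, the conditional law of $n^{1/3}(\hat\beta^*-\hat\beta)$ given the data and folds converges weakly, in probability, to the law of $\mathbb Z$.*

Bootstrap intervals for $v^{\rm T}\beta_0$ therefore have asymptotically nominal coverage whenever $v^{\rm T}\mathbb Z$ has a continuous distribution function.

## 4 Discussion

Condition (2) is weaker than the condition $S\ge l/2$ needed for root-$n$ estimation of a mean potential outcome. Inference on the regime can therefore be possible when root-$n$ inference on an average effect is not.

Two cases remain open. We do not treat equality in (2). Also, when $s_f>0$ and $s_g<(l-3)/12$, our upper and lower bounds need not meet. For a continuously differentiable density and $l>15$, they locate the threshold for $s$ only as $l/6-O(\sqrt l)$.

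Our results concern Hölder classes and a specific estimator, so they do not extend automatically to arbitrary machine learning fits. The estimator uses many folds when $\gamma$ is small. It is designed to identify the statistical threshold, and we make no claim about its finite-sample performance.

## References

- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.
- Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.
- Bonvini, M., Kennedy, E. H. and Keele, L. (2023). Minimax optimal subgroup identification. Preprint.
- Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2020). Bootstrap-based inference for cube root asymptotics. *Econometrica* 88. First version: arXiv:1704.08066v1.
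- Cheng, Y. and Yang, S. (2024). Inference for optimal linear treatment regimes in personalized decision-making. *UAI*. arXiv:2405.16161.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
- Crippa, F. (2024). Regret analysis in threshold policy design. arXiv:2404.11767.
- Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18.
- Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.
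- Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
- Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.
- Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, L., Zhou, Y., Song, R. and Sherwood, B. (2018). Quantile-optimal treatment regimes. *JASA* 113.
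- Wu, Y. and Wang, L. (2021). Resampling-based confidence intervals for model-free robust inference on optimal treatment regimes. *Biometrics* 77.
- Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. *Biometrics* 68.

---

# Supplementary Material

Sections A–D prove Theorems 1–4, and Section C also proves the Corollary. We write $P_N$ for the empirical measure of $N$ observations, $|Q|$ for the volume of $Q$, and
$$\delta=\|\beta-\beta_0\|,\qquad \omega_\beta=d(\cdot;\beta)-d(\cdot;\beta_0),\qquad \Omega_\beta=\{x\in\mathcal X:\omega_\beta(x)\ne0\}.$$
Two regimes $\beta,\beta'\in B$ can differ only on the slab $\{|x^{\rm T}\beta'|\le\sqrt l\,\|\beta-\beta'\|\}$. Hence, for every cube $R$ of side $\ell$,
$$|R\cap\Omega_\beta|\le C\delta\ell^{\,l-1},\qquad\text{and in particular}\qquad|\Omega_\beta|\le C\delta.\tag{3}$$
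We apply the Bernstein and Hoeffding inequalities with failure probability $\exp(-c\log^2n)$. Union bounds over polynomially many events then preserve overwhelming probability.

## A Proof of Theorem 1

If $s_e$ or $s_\mu$ exceeds $l$, lowering it to $l$ leaves $r=1/2$ unchanged. We may therefore assume $s_e,s_\mu\le\min(l,p)$. Put $b=2^{-j_0}$. Then
$$b\le n^{-(1-\gamma)/l},\qquad b^{1/2}\le n^{-\gamma/2},\qquad n^{-1}\le Cb^{l}.$$

For the analysis, supply fresh independent observations if a training half runs out. This changes the estimator with exponentially small probability. The folds become independent Poisson processes, independent of the evaluation half. In particular, training data in different blocks are independent.

**Lemma 1.** *Let $\chi(O)$ be a fixed function with $|\chi|\le1$, and let $N\in\{n/2,n\}$. Then w.o.p., for all $\beta\in B$,*
$$|(P_N-P)\chi\omega_\beta|\lesssim\sqrt{\delta/n}+1/n.$$

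*Proof.* By (3), $P(\chi\omega_\beta)^2\le C\delta$. Bernstein's inequality gives the bound on a $1/n$-net of $B$. A regime differs from the nearest net point $\beta'$ only on $\{|x^{\rm T}\beta'|\le\sqrt l/n\}$. Each of these slabs has probability $O(1/n)$ and w.o.p. contains at most $\log^2n$ observations. ∎

For the next three lemmas, fix a training half and an arm $a$, and drop the subscript $a$. By construction, $|\hat\mu|,|\hat\alpha|,|\hat\kappa|\lesssim1$ surely. On each block, all estimates depend only on the training data in that block. Write $\Delta_\mu=\mu-\mathbb E\hat\mu$ and $\Delta_\alpha=\alpha-\mathbb E\hat\alpha$.

**Lemma 2.** *We have*
$$\|\Delta_\mu\|_\infty\lesssim b^{s_\mu},\qquad\|\Delta_\alpha\|_\infty\lesssim b^{s_e},\qquad\|\mathbb E\hat\kappa-1/g\|_\infty\lesssim b^{s_g}.$$
*For each block $Q$ there is an event $\mathcal G_Q$, determined by the training data in $Q$ and holding w.o.p., on which every fold has at most $Cn^\gamma$ points in $Q$ and*
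$$\sup_Q\big(|\hat\mu-\mu|+|\hat\alpha-\alpha|\big)\lesssim n^{-\gamma/2}.$$

*Proof.* Let $\lambda=n_0|Q|\asymp n^\gamma$. Let $\varphi$ be a basis of the polynomials of degree at most $p$, orthonormal for the uniform law on $Q$. Then $\|\varphi\|\le C$ on $Q$.

*Regressions.* Consider the Gram matrix $\hat G=\lambda^{-1}\sum_{X_i\in Q,\,A_i=a}\varphi(X_i)\varphi(X_i)^{\rm T}$. Its mean has eigenvalues at least $M^{-2}$. By Bernstein's inequality for Poisson sums, w.o.p. the fold has at most $2M\lambda$ points in $Q$ and $\hat G$ has eigenvalues at least $M^{-2}/2$. This event depends only on the pairs $(X_i,A_i)$.

On this event, the fit is $\sum_iw_i(x)Y_i$ with
$$w_i(x)=\lambda^{-1}\varphi(x)^{\rm T}\hat G^{-1}\varphi(X_i),\qquad|w_i(x)|\le C/\lambda.$$
The fit is bounded by a constant, so stabilization does not change it for large $n$. The weights reproduce polynomials, so its conditional bias is $O(b^{s_\mu})$. Hoeffding's inequality, applied to each coefficient, bounds its deviation from its conditional mean by $C\lambda^{-1/2}\log n$ w.o.p. The complementary event contributes $O(n^{-1})$ to $\mathbb E\hat\mu$. This proves the claims for $\hat\mu$. The same argument, conditioning only on the $X_i$, applies to each $\hat e^{(i)}$ with bias $O(b^{s_e})$.

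*Densities.* Before stabilization, $\hat g^{(i)}$ has mean $\Pi g$ and bounded second moment. It is within $C\lambda^{-1/2}\log n$ of $\Pi g$ on $Q$ w.o.p. Hence $\mathbb E\hat g^{(i)}=\Pi g+O(n^{-1})=g+O(b^{s_g})$.

*Reciprocals.* Let $u_0,\dots,u_J$ be the copies of $\hat e$, or the copies of $\hat g$ if $s_g>0$. Their common mean $\bar u$ is bounded away from zero for large $n$, and $\sup_Q|u_i-\bar u|\lesssim n^{-\gamma/2}$ w.o.p. On that event, $\pi=1/u_0$ and $|\operatorname{Inv}-1/\bar u|\lesssim n^{-\gamma/2}$. By independence,
$$\mathbb E(\operatorname{Inv}\mid u_0)=\frac{1-(1-\pi\bar u)^{J+1}}{\bar u}.$$
Here $|1-\pi\bar u|\lesssim1$ surely, and $|1-\pi\bar u|\lesssim n^{-\gamma/2}$ w.o.p. Since $J\gamma\ge3$, we get $\mathbb E\operatorname{Inv}=1/\bar u+O(n^{-1})$.

The claims for $\hat\alpha$ follow because $\Pi$ is bounded in supremum norm on each block and $\|\Pi\alpha-\alpha\|_\infty\le Cb^{s_e}$. The claim for $\hat\kappa$ follows if $s_g>0$, and is immediate from $|\hat\kappa|\lesssim1$ if $s_g=0$. Take $\mathcal G_Q$ to be the intersection of these events and the count bounds for all folds. ∎

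Given the training data, a direct calculation shows that
$$P\{(\hat\Gamma_a-\Gamma_a)\omega_\beta\}=-\int\omega_\beta\,g(\mu-\hat\mu)(\alpha-\hat\alpha).$$
The bias left after correction is therefore $\int\omega_\beta Z$, where
$$Z=\hat\psi-g(\mu-\hat\mu)(\alpha-\hat\alpha).$$

**Lemma 3.** $\|\mathbb EZ\|_\infty\lesssim n^{-\rho}$.

*Proof.* The three families $\hat\kappa$, $(\hat\mu,\{\hat U_j\})$ and $(\hat\alpha,\{\hat U'_j\})$ are independent. Using $f=g\alpha$, we obtain
$$\mathbb EZ=(\mathbb E\hat\kappa)\sum_{\Lambda}D_j(g\Delta_\mu)\,D_{j'}(g\Delta_\alpha)-g\Delta_\mu\Delta_\alpha.$$

Let $u=(\Pi g)\Delta_\mu$ and $v=(\Pi g)\Delta_\alpha$. The operators $D_j$ are uniformly bounded in supremum norm, $\|g-\Pi g\|_\infty\le Cb^{s_g}$, and $\Lambda$ has $O(\log^2n)$ elements. By Lemma 2, replacing $g\Delta_\mu$ and $g\Delta_\alpha$ in the sum by $u$ and $v$ causes an error $\lesssim b^{S+s_g}$. Likewise,
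$$|(\mathbb E\hat\kappa)uv-g\Delta_\mu\Delta_\alpha|=\big|(\mathbb E\hat\kappa)(\Pi g)^2-g\big|\,|\Delta_\mu\Delta_\alpha|\lesssim b^{S+s_g}.$$
By (1), $b^{S+s_g}\le n^{-\rho}$.

Both $\Pi g$ and $\mathbb E\hat\mu$ are polynomials of degree at most $p$ on each block. Replacing $\mu$ by its Taylor polynomial on each level-$j$ cube therefore approximates $u$ to within $C2^{-js_\mu}$ by a piecewise polynomial of degree at most $2p$. Together with $\|u\|_\infty\lesssim b^{s_\mu}$, this gives
$$u=\sum_{j\ge j_0}D_ju,\qquad\|D_ju\|_\infty\lesssim2^{-js_\mu}.$$
The same holds for $v$ with exponent $s_e$. It remains to show
$$\sum_{j,j'\ge j_0,\ (j,j')\notin\Lambda}2^{-js_\mu-j's_e}\lesssim n^{-\rho}.\tag{4}$$

If $S>(l+1)/2$, each term is at most $b^S\le n^{-(1-\gamma)/2}\le n^{-\rho}$. Otherwise $\min(s_e,s_\mu)\ge1/2\ge S/(l+1)$, and so
$$js_\mu+j's_e\ge S\min(j,j')+\frac S{l+1}|j-j'|=\frac S{l+1}\{\max(j,j')+l\min(j,j')\}.$$
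Each term outside $\Lambda$ is then at most $n^{-2S(1-\gamma-\rho)/(l+1)}$. This is at most $n^{-\rho}$ because $\rho\le(1-\gamma)\,2S/(2S+l+1)$.

Only $O(\log^2n)$ pairs have $\max(j,j')\le4\log_2n$, and the remaining terms sum to $O(n^{-1})$. This proves (4). ∎

**Lemma 4.** *W.o.p., for all $\beta\in B$,*
$$\Big|\int\omega_\beta Z\Big|\lesssim n^{-\rho}\delta+n^{-\gamma/2}\big(\sqrt{\delta/n}+1/n\big).$$

*Proof.* Fix $\beta$ and define
$$\xi_Q=I(\mathcal G_Q)\int_Q\omega_\beta\hat\psi,\qquad\eta_Q=I(\mathcal G_Q)\int_Q\omega_\beta\,g(\mu-\hat\mu)(\alpha-\hat\alpha).$$
Each family is independent across blocks.

Let $N_j(x)$ count the points of $\mathcal F$ in the cube of level $\max(j-1,j_0)$ that contains $x$. Define $N'_j(x)$ in the same way for $\mathcal F'$. The kernel $D_j(x,\cdot)$ is supported on that cube and bounded by $C2^{jl}$. Hence
$$|\hat U_j(x)|\lesssim\frac{2^{jl}}nN_j(x),\qquad|\hat U'_{j'}(x)|\lesssim\frac{2^{j'l}}nN'_{j'}(x).\tag{5}$$
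The two counts are independent, with means $O(n2^{-jl})$ and $O(n2^{-j'l})$. Thus $\mathbb E|\hat\psi(x)|\lesssim1$, and $\sum_Q\mathbb E|\xi_Q|\lesssim\delta$ by (3).

Take $(j,j')\in\Lambda$ with $j\ge j'$; the other case is symmetric. On $\mathcal G_Q$ we have $N'_{j'}\le Cn^\gamma$ on $Q$. Applying (3) to the cube around each point of $\mathcal F$ in $Q$ gives
$$\int_{Q\cap\Omega_\beta}N_j(x)\,dx\le Cn^\gamma\delta\,2^{-j(l-1)}.$$
Consequently, by the definition of $\Lambda$,
$$\int_{Q\cap\Omega_\beta}|\hat U_j\hat U'_{j'}|\lesssim\delta\,n^{2\gamma-2}\,2^{j+lj'}\le\delta n^{-2\rho}.$$
Hence $|\xi_Q|\lesssim\delta n^{-2\rho}$, and so $\sum_Q\mathbb E\xi_Q^2\lesssim\delta^2n^{-2\rho}$. Bernstein's inequality gives, w.o.p.,
$$\Big|\sum_Q(\xi_Q-\mathbb E\xi_Q)\Big|\lesssim\delta n^{-\rho}.$$

By Lemma 2, $|\eta_Q|\lesssim n^{-\gamma}|Q\cap\Omega_\beta|$. Also $\sum_Q|Q\cap\Omega_\beta|^2\le Cn^{\gamma-1}\delta$. Hoeffding's inequality gives, w.o.p.,
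$$\Big|\sum_Q(\eta_Q-\mathbb E\eta_Q)\Big|\lesssim n^{-\gamma/2}\sqrt{\delta/n}.$$

On $\Lambda$ we have $2^{j+j'}\le n^2$, so (5) bounds $\mathbb EZ(x)^2$ by a fixed power of $n$. By Cauchy–Schwarz, removing the indicators $I(\mathcal G_Q)$ changes $\sum_Q\mathbb E(\xi_Q-\eta_Q)$ by $O(n^{-2})$. Lemma 3 and (3) therefore bound this sum in absolute value by $\lesssim n^{-\rho}\delta+n^{-2}$. All the $\mathcal G_Q$ hold w.o.p., which proves the bound for fixed $\beta$.

Finally, $\|Z\|_\infty\lesssim n^{2l}$ on $\bigcap_Q\mathcal G_Q$. A union bound over an $n^{-2l-2}$-net of $B$, together with the slab bound, extends the result to all $\beta$ with additional error $\lesssim n^{-2}$. ∎

**Completion of the proof.** The difference in part 1 is the average over the two halves of
$$\sum_{a=0}^1(2a-1)\Big[(P_{n/2}-P)\{(\hat\Gamma_a-\Gamma_a)\omega_\beta\}+\int\omega_\beta Z_a\Big].$$
By Lemma 2, w.o.p.
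$$\|\hat\Gamma_a-\Gamma_a\|_\infty\lesssim n^{-\gamma/2}.\tag{6}$$
Apply Lemma 1 conditionally on the training data to the first term, and Lemma 4 to the second. This proves part 1.

For part 2, let $\hat\delta=\|\hat\beta-\beta_0\|$. We have $\hat V_n(\hat\beta)\ge\hat V_n(\beta_0)-1/n$. Assumption 4, part 1, and Lemma 1 applied to the bounded function $\Gamma$ then give
$$\hat\delta^2/M\le V(\beta_0)-V(\hat\beta)\lesssim\sqrt{\hat\delta/n}+n^{-\rho}\hat\delta+1/n.$$
Solving for $\hat\delta$ proves part 2. ∎

## B Proof of Theorem 2

We use the following result, which is Theorem 1.1 of Kim and Pollard (1990) together with Theorem 1 of Cattaneo et al. (2020). We state it in the form of the latter's first arXiv version, specialized to bounded VC-subgraph classes, which are uniformly manageable.

**Cube-root theorem.** *Let $\Theta$ be a compact neighborhood of $0$ in a Euclidean space, and let $\{m_\theta:\theta\in\Theta\}$ be a uniformly bounded VC-subgraph class. Assume the following.*

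1. *$Pm_\theta$ has a well-separated maximum at $0$ and is twice continuously differentiable near $0$, with negative definite Hessian $-H_0$ at $0$.*
2. *Near $0$, $P|m_\theta-m_{\theta'}|=O(\|\theta-\theta'\|)$ and $P\sup_{\|\theta\|\le R}|m_\theta-m_0|^2=O(R)$.*
3. *The limit*
$$K(t,u)=\lim_{\theta\to0,\ \epsilon\downarrow0}\epsilon^{-1}P\{(m_{\theta+\epsilon t}-m_\theta)(m_{\theta+\epsilon u}-m_\theta)\}$$
*exists, and $K(t,t)+K(u,u)-2K(t,u)>0$ for $t\ne u$.*

*If $\hat\theta$ maximizes $P_nm_\theta$ to within $o_p(n^{-2/3})$, then $n^{1/3}\hat\theta$ converges in distribution to the unique maximizer of $-t^{\rm T}H_0t/2+W_K(t)$. Here $W_K$ is the continuous centered Gaussian process with covariance $K$.*

*Suppose also that $\tilde H\to H_0$ in probability, and that $\theta^*$ maximizes*
$$\frac1n\sum_{i=1}^n(N_i-1)m_\theta(O_i)-\frac12(\theta-\hat\theta)^{\rm T}\tilde H(\theta-\hat\theta)\tag{7}$$
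*to within $o_p(n^{-2/3})$. Then the conditional law of $n^{1/3}(\theta^*-\hat\theta)$ converges weakly, in probability, to the same limit.*

**Step 1: $\hat\beta$ nearly maximizes the oracle criterion.** Let $\beta^\circ$ maximize $V_n$. Lemma 1 and Assumption 4 give $\|\beta^\circ-\beta_0\|\lesssim n^{-1/3}$ w.o.p. Since $\rho>1/3$, Theorem 1 gives the same bound for $\hat\beta$. Applying part 1 of Theorem 1 at both points yields, w.o.p.,
$$V_n(\beta^\circ)-V_n(\hat\beta)\lesssim n^{-2/3}\big(n^{1/3-\rho}+n^{-\gamma/2}\big)+n^{-1}.\tag{8}$$
Even with its logarithmic factor, this bound is $o(n^{-2/3})$.

**Step 2: uniform rate.** The class $\{\Gamma\omega_\beta:\|\beta-\beta_0\|\le R\}$ is VC-subgraph, with index depending only on $l$. It has envelope $C\,I(|X^{\rm T}\beta_0|\le\sqrt lR)$, whose second moment is $O(R)$. For such a class, the expected supremum of $\sqrt n\,|P_n-P|$ is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence, uniformly over $\mathcal P$,
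$$\mathbb E\sup_{\|\beta-\beta_0\|\le R}|(P_n-P)\Gamma\omega_\beta|\le C\sqrt{R/n}.$$

Suppose that (8) holds and $2^{i-1}<n^{1/3}\|\hat\beta-\beta_0\|\le2^i$. Then the supremum at $R=2^in^{-1/3}$ is at least $(4^{i-1}/M-1)n^{-2/3}$. For large $i$, Markov's inequality bounds the probability of this by $C2^{-3i/2}$. Summing over $i\ge i_0$ and letting $i_0\to\infty$ proves the uniform rate.

**Step 3: limit distribution.** Take $\Theta=\{\theta\in\mathbb T:\|\theta\|\le1\}$ and $m_\theta=\Gamma\,d(X;\beta_0+\theta)$. Condition 1 follows from Assumptions 4 and 5, with $H_0$ the restriction of $H$ to $\mathbb T$. Condition 2 follows from the slab bound.

For condition 3, write $x=z+y\beta_0$ with $z\in\mathbb T$, so that $d(x;\beta_0+\theta)=I(y>-z^{\rm T}\theta)$. Extend $\nu$ by zero outside $\mathcal X$. Then
$$\frac1\epsilon P(m_{\theta+\epsilon t}-m_{\theta+\epsilon u})^2=\int_{\mathbb T}\frac1\epsilon\bigg|\int_{-z^{\rm T}(\theta+\epsilon t)}^{-z^{\rm T}(\theta+\epsilon u)}\nu(z+y\beta_0)\,dy\bigg|\,dz.$$
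The hyperplane $\mathbb T$ passes through the origin, so it meets $\partial\mathcal X$ in a set of surface measure zero. The bounded function $\nu$ is therefore continuous at almost every point of $\mathbb T$. By dominated convergence, the integral tends to $L(t-u)$, which is positive for $t\ne u$. Polarization gives condition 3, with $K$ the covariance of $W$.

Let $\theta(\beta)=\beta/(\beta^{\rm T}\beta_0)-\beta_0$. Then
$$\theta(\beta)=\beta-\beta_0+O(\|\beta-\beta_0\|^2).\tag{9}$$
With probability tending to one, $\hat\theta=\theta(\hat\beta)$ lies in $\Theta$. By (8), it maximizes $P_nm_\theta$ to within $o_p(n^{-2/3})$. The cube-root theorem and (9) complete the proof. ∎

## C Proofs of Theorem 3 and the Corollary

In this section, constants may depend on $k$, $l$ and the smoothness indices. Write $x=(x_1,z)$ and $f_0=2^{-l}$.

**Step 1: two priors.** Fix an infinitely differentiable $\phi$, compactly supported in $(-1/2,1/2)^l$, with $|\phi|\le1$, $\int\phi=0$ and $\phi(0)\ne0$. For small $w$, take $\asymp w^{1-l}$ disjoint cubes $Q$ of side $w$. Their centers $x_Q$ lie on $\{x_1=0\}$, and they are contained in $\{z\in[1/4,3/4]^{l-1}\}$. Put $\phi_Q(x)=\phi\{(x-x_Q)/w\}$.

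For a small constant $c>0$, let
$$a_e=cw^{s_e},\qquad a_\mu=cw^{s_\mu},\qquad a_f=cw^{s_f},\qquad\Delta=a_ea_\mu a_f^{k-1}=c^{k+1}w^{T_k}.$$
Give each cube its own signs $\sigma_1,\dots,\sigma_k,\tau\in\{-1,1\}$. On that cube, define
$$F=1+a_f(\sigma_2+\dots+\sigma_k)\phi_Q,\qquad G=F+a_e\sigma_1\phi_Q,$$
$$f=f_0F,\qquad e=\frac G{2F},\qquad\mu_1=\frac{a_\mu\tau(-\phi_Q)^k}G.$$
Outside the cubes, set $F=G=1$ and $\mu_1=0$, with the same formulas for $f$ and $e$. Let $\mu_0=-x_1/2$ everywhere. The potential outcomes take values $\pm1$, have means $\mu_a(X)$, and are independent of $A$ given $X$. For $k=1$, $X$ is uniform.

Under either prior $\pi_\pm$, the $\sigma_i$ are independent fair signs, within and across cubes, and $\tau=\pm\sigma_1\cdots\sigma_k$.

**Step 2: the laws belong to the model.** For small $c$, we have $F,G\in[1/2,3/2]$. On each cube, each of $f-f_0$, $e-1/2$ and $\mu_1$ has the form $cw^s\Phi\{(x-x_Q)/w\}$. Here $s$ is the corresponding smoothness index, and $\Phi$ vanishes outside the support of $\phi$ and has uniformly bounded derivatives of every order. These functions therefore have Hölder norms $O(c)$, and Assumptions 1–3 hold. The function $\nu$ is continuous and positive.

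With $h=\mu_1-\mu_0$, write
$$hf=\frac{f_0x_1}2+q,\qquad q=\frac{f_0x_1(F-1)}2+\mu_1f.$$
Since $|x_1|\le w$ on the cubes and $s_\mu\ge1$, we have $|q|\le Ccw$ and $\|\nabla q\|\le Cc$. This holds even when $s_f=0$.

For $\theta\in\mathbb R^{l-1}$ with $\|\theta\|\le l^{-1/2}$, let $v(\theta)=V\{(1,\theta)\}$. This function is smooth, with
$$\nabla v(\theta)=\int_{[-1,1]^{l-1}}z\,(hf)(-\theta^{\rm T}z,z)\,dz=-\frac\theta{12}+\int z\,q(-\theta^{\rm T}z,z)\,dz.$$
Fix $c$ so small that $\|12\nabla^2v+I\|\le1/10$ on this ball. Put
$$\zeta=\nabla v(0)=\int z\,(\mu_1f)(0,z)\,dz=O(w).$$
By strong concavity, $v$ has a unique maximizer $\theta_0=O(w)$, which is interior for small $w$. The equation $\nabla v(\theta_0)=0$ gives $\|\theta_0-12\zeta\|\le\|\theta_0\|/10$, and hence
$$\|\theta_0-12\zeta\|\le\tfrac43\|\zeta\|.\tag{10}$$

The function $V$ differs uniformly by $O(w)$ from the continuous function $(f_0/2)\int x_1d(x;\beta)\,dx$, whose unique maximizer is $\mathbf e_1$. For small $w$, directions outside the ball therefore have value below $v(\theta_0)$ by a positive constant depending only on $l$. Together with strong concavity, this shows that $\beta_0$ is the normalization of $(1,\theta_0)$, and that Assumptions 4 and 5 hold with a constant depending only on $l$.

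**Step 3: the priors separate $\beta_0$.** We have $F/G=1-a_e\sigma_1\phi_Q/G$. For a fair sign $\sigma$ and a smooth function $u$,
$$\mathbb E\{\sigma u(\sigma)\}=\mathbb Eu'(U),\qquad U\sim\text{Uniform}[-1,1].$$
Applying this identity to each of $\sigma_2,\dots,\sigma_k$ gives, on $Q$,
$$\mathbb E_{\pi_\pm}(\mu_1f)=\pm f_0a_\mu a_e(-\phi_Q)^{k+1}\,\mathbb E\frac{\sigma_2\cdots\sigma_k}G=\pm f_0\,(k-1)!\,\Delta\,\phi_Q^{2k}\,\mathbb E\tilde G^{-k}.$$
Here $\tilde G\in[1/2,3/2]$ is $G$ with $\sigma_2,\dots,\sigma_k$ replaced by independent uniform variables.

The coordinates of $z$ are at least $1/4$ on the cubes, and $\phi(0)\ne0$. It follows that $\mathbb E_{\pi_\pm}\zeta=\pm\zeta_*$ with $\|\zeta_*\|\asymp w^{T_k}$.

The cubes contribute independently to $\zeta$, each by at most $Ca_\mu w^{l-1}$. Since $2T_k\le l-1$,
$$\mathbb E_{\pi_\pm}\|\zeta\mp\zeta_*\|^2\le Ca_\mu^2w^{l-1}=o(w^{2T_k}).$$
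By (10), $\|\theta_0\mp12\zeta_*\|\le3\|\zeta_*\|$ with $\pi_\pm$-probability tending to one. The two priors thus concentrate $\beta_0$ on deterministic sets at distance at least $c'w^{T_k}$, for some $c'>0$.

**Step 4: the mixtures are close.** Let $P_0$ be the law with no perturbations. On a cube $Q$, the density of one observation relative to $P_0$ is
$$\mathcal L(O)=1+a_f\phi_Q\sum_{i=2}^k\sigma_i+(2A-1)a_e\sigma_1\phi_Q+AY\,a_\mu\tau(-\phi_Q)^k.$$
This is at least $1/2$ for small $c$.

Because $\int\phi=0$, each cube has probability $f_0w^l$ whatever its signs. The labels recording which cube, if any, contains each observation therefore have the same law under both mixtures. Given these labels, the data in different cubes are independent, and the data outside the cubes have a common law.

Suppose that a cube contains $N$ observations. Their conditional mixture density is $p_\pm=\mathbb E_{\pi_\pm}\prod_{i\le N}\mathcal L(O_i)\ge2^{-N}$. Relative to $k+1$ independent fair signs, $\pi_\pm$ has density $1\pm\tau\sigma_1\cdots\sigma_k$. Hence
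$$p_+-p_-=2\,\mathbb E_{\rm fair}\Big\{\tau\sigma_1\cdots\sigma_k\prod_{i\le N}\mathcal L(O_i)\Big\}.$$
Expand the product into its $(k+2)^N$ terms. A term contributes only if it contains all $k+1$ signs. This requires $N>k$, and such a term has absolute value at most $\Delta$. The squared Hellinger distance between $p_+$ and $p_-$ is therefore at most $C^N\Delta^2I(N>k)$.

Now $N$ is Binomial$(n,f_0w^l)$. If $nw^l\le1$, then
$$\mathbb E\{C^NI(N>k)\}\le\sum_{i>k}\frac{(Cnw^l)^i}{i!}\le C'(nw^l)^{k+1}.$$
Squared Hellinger distance is subadditive over products. For the two mixtures of $n$ observations it is thus at most
$$Cw^{1-l}(nw^l)^{k+1}\Delta^2\le Cn^{k+1}w^{2T_k+kl+1}.$$

Choose $w=c''n^{-(k+1)/(2T_k+kl+1)}$ with $c''\le1$. The condition $2T_k\le l-1$ ensures $nw^l\le1$. For small $c''$, the total variation distance between the mixtures is at most $1/4$. Every test between them then has error probabilities summing to at least $3/4$.

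Given an estimator, test by choosing the nearer of the two sets in Step 3. Under one of the priors, the estimation error must be at least $c'w^{T_k}/2$ with probability at least $3/8-o(1)$. Since $w^{T_k}\asymp n^{-r_k}$, Theorem 3 follows. ∎

**Proof of the Corollary.** Taking $\rho=(1-\gamma)r$ with $\gamma$ arbitrarily small, Theorem 1 shows that the minimax exponent is at least $\min(r,1/3)$. Recall that $S\ge3/2$, and note that
$$r_k<\frac13\iff T_k<\frac{kl+1}{3k+1}=\frac l3-\frac{l-3}{3(3k+1)}.$$

*Part 1.* If $S<(l+1)/4$, then $l>5$ and $S\le(l-1)/2$. Theorem 3 with $k=1$ bounds the exponent by $r_1=2S/(2S+l+1)$. This equals $r$ when $r_1\le(S+s_g)/l$. The last assertion follows from (2), since $l/3-(l-3)/12=(l+1)/4$.

*Part 2.* If $S<l/3$, then $l>4$ and $T_k=S\le(l-1)/2$ for every $k$. Moreover $r=S/l$, and $r_k\to S/l$ as $k\to\infty$. If $S>l/3$, then (2) holds, using $S\ge3/2$ when $l=2$.

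*Part 3.* Sufficiency is (2), and part 1 covers $s<(l+1)/8$. If $s<l/6-\sqrt l/3$, take $k=\lceil\sqrt l/3\rceil$. Then
$$T_k<\frac l3-\frac{\sqrt l}3\le\frac l3-\frac l{9k}\le\frac{kl+1}{3k+1}.$$
Also $l>3$, so $T_k<l/3\le(l-1)/2$. Theorem 3 applies with $r_k<1/3$. ∎

## D Proof of Theorem 4

**Step 1: the Hessian.** W.o.p., the points used in $H_n$ lie within $O(\epsilon_n)$ of $\beta_0$. At these points, Theorem 1 and Lemma 1 give
$$|\hat V_n(\beta)-\hat V_n(\beta_0)-V(\beta)+V(\beta_0)|\lesssim\sqrt{\epsilon_n/n}+n^{-\rho}\epsilon_n+1/n.$$
This is $o(\epsilon_n^2)$, including logarithmic factors, because $\vartheta<1/3<\rho$. Since $V$ is twice continuously differentiable near $\beta_0$, we get $H_n\to H+\beta_0\beta_0^{\rm T}$ in probability. This limit is positive definite and agrees with $H$ on $\mathbb T$.

**Step 2: a conditional version of Lemma 1.** We have $|\omega_\beta|=\{1-2d(\cdot;\beta_0)\}\omega_\beta$. Lemma 1 therefore gives $P_n|\omega_\beta|\lesssim\delta+1/n$ for all $\beta$, w.o.p.

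Given the data, the vector $(\omega_\beta(X_i))_{i\le n}$ takes $O(n^l)$ values as $\beta$ varies. For any numbers $|\chi_i|\le1$ determined by the data and folds, Bernstein's inequality and a union bound give, w.o.p.,
$$\Big|\frac1n\sum_{i=1}^n(N_i-1)\chi_i\,\omega_\beta(X_i)\Big|\lesssim\sqrt{\delta/n}+1/n\quad\text{for all }\beta\in B.\tag{11}$$

**Step 3: comparison with the oracle bootstrap.** The statements in this step hold with probability tending to one. The matrix $H_n$ has eigenvalues bounded away from zero, and by (6) the scores $\hat\Gamma(O_i)$ are bounded. From $\hat V_n^*(\hat\beta^*)\ge\hat V_n^*(\hat\beta)-1/n$ and (11), we obtain
$$\|\hat\beta^*-\hat\beta\|^2\lesssim\sqrt{(\|\hat\beta^*-\hat\beta\|+\|\hat\beta-\beta_0\|)/n}+1/n.$$
Hence $\|\hat\beta^*-\beta_0\|\lesssim n^{-1/3}$.

Consider the oracle bootstrap criterion (7), with $m_\theta$ and $\hat\theta$ as in Section B and $\tilde H$ the restriction of $H_n$ to $\mathbb T$. The same argument shows that any $1/n$-maximizer of (7) has norm $\lesssim n^{-1/3}$.

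On a neighborhood of this size, $\hat V_n^*(\beta)$ and (7) evaluated at $\theta(\beta)$ differ by a constant plus two errors:

- Replacing $\hat\Gamma$ by $\Gamma$ causes an error $\lesssim n^{-\gamma/2}n^{-2/3}$, by (6) and (11).
- Changing coordinates in the quadratic term causes an error $\lesssim n^{-1}$, by (9).

Thus $\theta(\hat\beta^*)$ maximizes (7) to within $o_p(n^{-2/3})$. The second part of the cube-root theorem and (9) complete the proof. ∎
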